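\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newtheorem{Eg}{Example}
\newtheorem{Con}{Condition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Leb}{Leb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\allowdisplaybreaks

\title{Estimating the conditional variance of volatility modulated\\ moving averages: consistency and exact minimax risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional variance of a volatility modulated moving average describes how variability changes across space. We determine the kernels for which it can be estimated with uniformly vanishing risk from one realisation on a grid. For Gaussian kernels, we find the asymptotic minimax risk, including its constant, and attain it without assuming any smoothness of the volatility. This yields confidence intervals and consistent parameter estimates even when the observation window does not grow. Our results correct and strengthen the consistency theorem of Nguyen and Veraart.
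\end{abstract}

\textbf{\textit{Keywords:}} infill asymptotics, kriging, minimax estimation, moving averages, stochastic volatility

\section{Introduction}

Environmental measurements often fluctuate more in some regions than in others. A map of the local variance shows where these regions are and tells us how wide a prediction interval should be. To model such data, \citet{NV} studied the volatility modulated moving average (VMMA):
\begin{equation}
Y(x)=\int_{\R^d}g(x-\xi)\sigma(\xi)W(\mathrm d\xi),\qquad x\in\R^d, \label{eq:vmma}
\end{equation}
where $g$ is a deterministic kernel, $W$ is Gaussian white noise and the volatility field $\sigma$ is independent of $W$. Given $\sigma$, the variance of $Y(x)$ is $\sigma_I^2(x)=\int g^2(x-\xi)\sigma^2(\xi)\dd\xi$. Their leading example is the two-tiered model:
\begin{equation}
g(x)=(\lambda/\pi)^{d/2}e^{-\lambda|x|^2},\qquad \sigma^2(\xi)=\int_{\R^d}(\eta/\pi)^{d/2}e^{-\eta|\xi-u|^2}L(\mathrm du), \label{eq:model}
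\end{equation}
with $d=2$, where $L$ is a non-negative homogeneous L\'evy basis whose seed has mean $a$ and variance $b>0$.

The main inference result of \citet{NV} is their Theorem 4. It states that, under two conditions, the average of $Y^2$ over a grid with $2Q+1$ points per axis and spacing $\Delta$ converges in $\mathcal L_2$ to the conditional variance at the centre, as $Q\to\infty$ and $\Delta\to0$ polynomially. Their Theorem 5 and Lemma 2 deduce that estimators of $(\lambda,a,b,\eta)$ are consistent if the domain also grows. No rate, limit distribution or lower bound is stated. As we show below, this average is in fact not consistent, so a different estimator is needed.

In this paper, we use the same data to obtain three results. First, for a general known kernel, we give a necessary and sufficient condition for uniformly consistent estimation. Second, for the Gaussian kernel in (\ref{eq:model}) and every sequence of grids with $Q\to\infty$ and $\Delta\to0$, we prove that the minimax mean squared error (MSE) is asymptotic to:
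\begin{equation}
2\rho^{-d}\int g^4,\qquad\text{where }\rho=\frac{2}{\pi\Delta}\arccos\big(e^{-\lambda Q\Delta^2}\big). \label{eq:rho}
\end{equation}
An explicit estimator attains this risk and is asymptotically mixed normal. Third, we show that the limit distribution is unchanged when $\lambda$ is unknown, and that all four parameters of Model (\ref{eq:model}) can be estimated, with rates, from infill alone.

The established tool for estimating volatility in moving averages is power variation. See \citet{BCP} and \citet{MPVP} for $d=1$, and \citet{Pak} for $d=2$. These results require the increments of the kernel to concentrate on a small set as the grid is refined, which does not happen for a Gaussian kernel. \citet{CSS} prove central limit theorems for sample moments of ambit fields over growing domains, but these do not concern the realised volatility at a location. For Gaussian kernels, fixed-domain theory is available when the volatility is constant: \citet{LL} treat exact lattice data, and \citet{QBL} obtain optimal logarithmic rates for the covariance parameters from noisy data. We know of no earlier valid consistency result for $\sigma_I^2$ in Model (\ref{eq:model}).

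Several ideas that we use come from elsewhere. Averaging squared data over a band of frequencies is how the strength of a random potential or source is recovered in \citet{LPS} and \citet{LHL}. The complex extension of $Y$ is essentially the transform of \citet{Bar}. \citet{QBL} also exploit analyticity to recover latent noise. The polynomial structure of equispaced Gaussians appears in \citet{LL} and \citet{PD}, and the arccosine in (\ref{eq:rho}) is familiar from the Stieltjes--Wigert matrix model \citep{Mar}. Lemma \ref{lem:mod} is an instance of the duality method of \citet{DL} and \citet{JN}.

\paragraph{Outline}
Section \ref{sec:setup} fixes the notation. In Section \ref{sec:general}, we explain why the moving window fails and characterise the kernels which allow consistent estimation. Section \ref{sec:gauss} contains the efficient estimator for Gaussian kernels, and Section \ref{sec:par} deals with unknown parameters. Limitations are discussed in Section \ref{sec:end}. The longer proofs are collected in the Appendix.

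\section{Stochastic integrals and the sampling scheme}\label{sec:setup}

Let $g\in L^2(\R^d)$ be real and non-zero, and write $g_x(\xi)=g(x-\xi)$. We use $\|\cdot\|$ for the $L^2(\R^d)$ norm, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm and $\F$ for the unitary Fourier transform. A bounded function is identified with the operator of multiplication by it.

Let $\V$ be the class of jointly measurable fields $\sigma\ge0$ which are independent of $W$ and satisfy $\sup_\xi\E[\sigma^4(\xi)]\le1$. Up to a constant factor, it contains every measurable stationary volatility field with a finite fourth moment. For complex $\phi\in L^2(\R^d)$, we define $X(\phi)=\int\phi\,\sigma\dd W$ as a Wiener integral given $\sigma$. Thus $Y(x)=X(g_x)$, and conditional normality gives:
\begin{equation}
\E|X(\phi)|^4\le3\|\phi\|^4\qquad\text{for }\sigma\in\V. \label{eq:four}
\end{equation}

We place the location of interest at the origin and observe the $n=(2Q+1)^d$ values $Y(\Delta k)$, $k\in\{-Q,\dots,Q\}^d$. \emph{All limits are taken along an arbitrary sequence of grids with $Q\to\infty$ and $\Delta\to0$.} Let $P$ be the orthogonal projection onto the span $H$ of the $n$ functions $g_{\Delta k}$. Observing the data is equivalent to observing $X(\phi)$ for all $\phi\in H$. The minimax risk is:
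\[
\mathcal R=\inf_T\sup_{\sigma\in\V}\E\big[(T-\sigma_I^2(0))^2\big],
\]
where $T$ ranges over measurable functions of the data.

\section{Consistency for general kernels}\label{sec:general}

\subsection{A note on the moving window}

The estimator of \citet{NV} is $\hat\sigma_I^2=n^{-1}\sum_kY^2(\Delta k)$. Its variance can only vanish if the window grows, while its bias can then no longer vanish.

\begin{Prop}\label{prop:window}
Let $\sigma\in\V$ be stationary, and suppose that $\sigma_I^2(x)\ne\sigma_I^2(0)$ with positive probability for some $x$. Then $\liminf\E[(\hat\sigma_I^2-\sigma_I^2(0))^2]>0$.
\end{Prop}

\begin{proof}
The field $\sigma_I^2$ is stationary and $\mathcal L_2$-continuous, and its spectral measure $G$ has mass away from the origin. By conditioning on $\sigma$, the MSE equals:
\begin{equation}
\frac2{n^2}\sum_{k,l}\E\Big[\Cov\big(Y(\Delta k),Y(\Delta l)\mid\sigma\big)^2\Big]+\int\Big|1-\frac1n\sum_ke^{i\Delta k\cdot\omega}\Big|^2G(\mathrm d\omega). \label{eq:mse}
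\end{equation}
By Jensen's inequality, each summand in the first term is at least $\Cov(Y(\Delta k),Y(\Delta l))^2$. The covariance function of $Y$ is continuous and positive at zero. So the first term is bounded away from zero along any subsequence on which $Q\Delta$ is bounded. If instead $Q\Delta\to\infty$, the second term tends to $G(\R^d\setminus\{0\})>0$ by dominated convergence.
\end{proof}

\begin{Eg}
Take Model (\ref{eq:model}) with $d=2$ and $\Delta=Q^{-1/2}$. The summands in (\ref{eq:mse}) are proportional to $e^{-\lambda\Delta^2|k-l|^2}$, so the first term tends to zero. This is the first condition in Theorem 4 of \citet{NV}. The second, that the covariance function of $\sigma_I^2$ has a finite gradient, also holds. Yet the MSE tends to $\Var(\sigma_I^2(0))>0$, so that theorem is false as stated. Its proof evaluates $\sum_{l,k=-Q}^Q(|l|+|k|)$ as $2Q(Q+1)$, whereas the sum is $2Q(Q+1)(2Q+1)$.
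\end{Eg}

\subsection{A necessary and sufficient condition}

We first reduce the statistical problem to a deterministic one.

\begin{Lem}\label{lem:mod}
Let $w$ be the supremum of $\int g_0^2u$ over real functions $u$ with $\|u\|_\infty^2+\frac12\|PuP\|_{\HS}^2\le1$. Then $w^2/100\le\mathcal R\le w^2$. The upper bound is achieved by a quadratic form in the data.
\end{Lem}

Whether $w$ tends to zero depends on how the spectrum of $g$ overlaps its own translates. Define:
\[
S=\{\omega:\F g(\omega)\ne0\},\qquad N(k)=\Leb\big(S\cap(S+k)\big),\qquad\gamma(k)=\int e^{-ik\cdot\xi}g^2(\xi)\dd\xi.
\]

\begin{Con}\label{con}
$N(k)=\infty$ for almost every $k\in\R^d$ such that $\gamma(k)\ne0$.
\end{Con}

\begin{thm}\label{thm:general}
Suppose that $Q\Delta\to\infty$, or that $\int|\F g(\omega)|^2e^{\epsilon|\omega|}\dd\omega<\infty$ for some $\epsilon>0$. Then $\mathcal R\to0$ if and only if Condition \ref{con} holds. If the condition fails, $\mathcal R$ is bounded away from zero over all grids.
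\end{thm}

\begin{Eg}
Condition \ref{con} holds whenever $\F g\ne0$ almost everywhere. This covers Gaussian kernels, square-integrable Mat\'ern kernels and all compactly supported kernels. It fails whenever $\F g$ has bounded support, since $\gamma$ is continuous and $\gamma(0)>0$.
\end{Eg}

\section{Efficient estimation for Gaussian kernels}\label{sec:gauss}

\subsection{A window in the imaginary direction}

From now on, $g$ is the kernel in (\ref{eq:model}) and $\sigma$ is general. The kernel is entire, so $Y(z)=X(g_z)$ is defined for $z=x+iy\in\mathbb C^d$. We put:
\begin{equation}
e_z(\xi)=e^{-\lambda|y|^2}g_z(\xi)=g_x(\xi)e^{2i\lambda y\cdot(\xi-x)},\qquad Z(z)=X(e_z)=e^{-\lambda|y|^2}Y(z). \label{eq:packet}
\end{equation}
Then $\E[|Z(x+iy)|^2\mid\sigma]=\sigma_I^2(x)$ for every $y$. Averaging over $y$ therefore reduces the variance and creates no bias.

We approximate these complex values by simple kriging. For a trial parameter $\mu>0$, let:
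\[
\widetilde Y_\mu(z)=\sum_{k,l}c_k(z)(K^{-1})_{kl}Y(\Delta l),\qquad c_k(z)=\exp\Big(-\frac\mu2\sum_{j=1}^d(z_j-\Delta k_j)^2\Big),\qquad K_{kl}=c_k(\Delta l).
\]
In particular, $\widetilde Y_\lambda(z)=X(Pg_z)$. We also define:
\[
R_\mu=\frac1{\mu\Delta}\arccos\big(e^{-\mu Q\Delta^2}\big),\qquad M=\min\big(Q^{1/2},\Delta^{-1}\big),\qquad r_\mu=R_\mu-M^{3/4},
\]
and write $R=R_\lambda$, so that $\rho=2\lambda R/\pi$. The function $t\mapsto\arccos(e^{-t})$ is increasing, concave and comparable to $\min(t^{1/2},1)$. Hence $R\asymp\rho\asymp M\to\infty$, and:
\begin{equation}
\lambda R/\mu\le R_\mu\le R\qquad\text{for }\mu\ge\lambda. \label{eq:Rmu}
\end{equation}
The next lemma shows that $R$ is the distance up to which the data determine $Y$ along the imaginary axis.

\begin{Lem}\label{lem:reach}
Let $d=1$, $\lambda\Delta^2\le1$ and $\varepsilon(z)=\|(I-P)e_z\|/\|g\|$. There is an absolute constant $C$ such that:
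\begin{enumerate}
\item[(i)] $\varepsilon(iy)^2\le Ce^{-\lambda(R-|y|)^2}$ for $|y|\le R$;
\item[(ii)] $1-\varepsilon(iy)^2\le(y/R)^2e^{-\lambda(|y|-R)^2}$ for $|y|\ge R$;
\item[(iii)] $\varepsilon(z)\le Ce^{-\lambda R^2/13}$ for complex $z$ with $|z|\le R/8$.
\end{enumerate}
\end{Lem}

Accordingly, for $M$ large enough that $r_\lambda>0$, our estimator is:
\begin{equation}
\check\sigma_I^2=\frac1{(2r_\lambda)^d}\int_{[-r_\lambda,r_\lambda]^d}\big|\widetilde Y_\lambda(iy)\big|^2e^{-2\lambda|y|^2}\dd y. \label{eq:est}
\end{equation}

\subsection{Theoretical properties of the estimator}

Let $\Gamma=\int g_0^4(\xi)\sigma^4(\xi)\dd\xi$, and let $\mathcal N$ be a standard normal variable independent of $\sigma$.

\begin{thm}\label{thm:main}
For the Gaussian kernel, in any dimension, the following statements hold.
\begin{enumerate}
\item[(i)] $\limsup\rho^d\sup_{\sigma\in\V}\E[(\check\sigma_I^2-\sigma_I^2(0))^2]\le2\int g^4$.
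\item[(ii)] For every $\sigma\in\V$, $\rho^{d/2}(\check\sigma_I^2-\sigma_I^2(0))$ converges in law to $\sqrt{2\Gamma}\,\mathcal N$, stably with respect to $\sigma$.
\item[(iii)] For every $c<2\int g^4$, there is a stationary $\sigma\in\V$, not depending on the grids, such that:
\[
\liminf\rho^d\inf_T\E[(T-\sigma_I^2(0))^2]\ge c.
\]
\end{enumerate}
Consequently, $\mathcal R\sim2\rho^{-d}\int g^4$, and the same is true if $\V$ is restricted to stationary fields.
\end{thm}

\begin{Eg}
For $d=2$, we have $\int g^4=\lambda^3/(4\pi^3)$, and so:
\[
\mathcal R\sim\frac{\lambda^3\Delta^2}{2\pi^3}\quad\text{if }Q\Delta^2\to\infty,\qquad\qquad\mathcal R\sim\frac{\lambda^2}{16\pi Q}\quad\text{if }Q\Delta^2\to0.
\]
In the regime $\Delta\asymp Q^{-\tilde r}$ of \citet{NV}, the optimal MSE has order $Q^{-\min(2\tilde r,1)}$. It stops improving at $\tilde r=1/2$. On a fixed or shrinking window, the optimal root MSE has order $n^{-1/4}$ in every dimension.
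\end{Eg}

\section{Inference with unknown parameters}\label{sec:par}

We now let $\lambda$ be unknown. Write $\iota=(1,0,\dots,0)$ and proceed in three steps. The estimators may be defined arbitrarily on events where a formula makes no sense.

First, we compute a pilot value and round it upwards:
\[
\lambda_0=M^{-3/2}\log\big|\widetilde Y_{\log M}(iM^{3/4}\iota)\big|,\qquad\mu=(\lceil M\lambda_0\rceil+1)/M.
\]

Second, with $m=R_\mu/12$, we take the region $D=[-m/2,m/2]^d$ and the frequency bands $B_0=[-r_\mu,r_\mu]^d$, $B_1=\{|y|\le m/3\}$ and $B_2=\{2m/3\le|y|\le m\}$. For a band $B$, let:
\[
V_B(x,\nu)=\frac1{\Leb(B)}\int_B\big|\widetilde Y_\mu(x+iy)\big|^2e^{-2\nu|y|^2}\dd y.
\]
We define $\hat\lambda$ as the solution $\nu$ of $\int_DV_{B_1}(x,\nu)\dd x=\int_DV_{B_2}(x,\nu)\dd x$. The proof shows that it is unique.

Third, we estimate $\sigma_I^2(0)$ by $\tilde\sigma_I^2=V_{B_0}(0,\hat\lambda)$. For its standard error, we put $\hat\rho=2\mu R_\mu/\pi$, $\widehat Z(y)=e^{-\hat\lambda|y|^2}\widetilde Y_\mu(iy)$ and:
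\[
\widehat\Gamma=\Big(\frac{\hat\lambda}\pi\Big)^d\int_{|k|\le M^{1/2}}\bigg|\frac1{\Leb(B_1)}\int_{B_1}\widehat Z(y+k)\overline{\widehat Z(y)}\dd y\bigg|^2\dd k.
\]
We also form the surface $s(x)=V_{B_1}(x,\hat\lambda)$ and its empirical moments:
\[
\bar s=\frac1{\Leb(D)}\int_Ds(x)\dd x,\qquad\hat c_j=\frac1{\Leb(D)}\int_Ds(x)s(x+j\iota)\dd x-\bar s^2,\quad j=0,1.
\]

\begin{thm}\label{thm:adapt}
Let $\sigma$ be stationary with $\E[\sigma^4(0)]<\infty$, and let $\sigma_I^2(0)>0$ almost surely. Then:
\begin{enumerate}
\item[(i)] $\hat\lambda-\lambda=O_P(M^{-d-2})$;
\item[(ii)] $\tilde\sigma_I^2-\check\sigma_I^2=o_P(\rho^{-d/2})$, and $\hat\rho^{d/2}(\tilde\sigma_I^2-\sigma_I^2(0))/(2\widehat\Gamma)^{1/2}$ converges in law to $\mathcal N$;
\item[(iii)] $\bar s$, $\hat c_0$ and $\hat c_1$ differ by $O_P(M^{-d/2})$ from the same moments computed with $\sigma_I^2$ in place of $s$.
\end{enumerate}
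\end{thm}

In Model (\ref{eq:model}), matching moments as in \citet{NV} leads to:
\[
\hat\beta=\log\frac{\hat c_0}{\hat c_1},\qquad\hat a=\bar s\Big(\frac{2\pi}{\hat\lambda}\Big)^{d/2},\qquad\hat b=\hat c_0\Big(\frac{2\pi}{\hat\lambda}\Big)^d\Big(\frac\pi{\hat\beta}\Big)^{d/2},\qquad\hat\eta=\frac{2\hat\lambda\hat\beta}{\hat\lambda-\hat\beta}.
\]

\begin{Cor}\label{cor:par}
In Model (\ref{eq:model}), the estimator $(\hat\lambda,\hat a,\hat b,\hat\eta)$ is consistent whenever $Q\to\infty$ and $\Delta\to0$. If the L\'evy seed has a finite fourth moment, the errors of $\hat a$, $\hat b$ and $\hat\eta$ are $O_P(M^{-d/2})$.
\end{Cor}

\begin{proof}
Let $\beta=\lambda\eta/(2\lambda+\eta)$, and let $\varphi$ be the centred normal density with covariance matrix $I/(4\beta)$. Then $\sigma_I^2(x)=(\lambda/2\pi)^{d/2}\int\varphi(x-u)L(\mathrm du)$, which is almost surely positive. Its mean is $a(\lambda/2\pi)^{d/2}$ and its covariance function is $b(\lambda/2\pi)^d(\beta/\pi)^{d/2}e^{-\beta|x|^2}$. As a moving average of a homogeneous L\'evy basis, it is ergodic. Consistency follows from Theorem \ref{thm:adapt} and the ergodic theorem.

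With a finite fourth moment, the joint cumulant of $\sigma_I^2(x_1),\dots,\sigma_I^2(x_p)$, $p\le4$, is proportional to $\int\prod_i\varphi(x_i-u)\dd u$. This decays exponentially in the diameter of the points. Hence $\sigma_I^2(x)$ and $\sigma_I^2(x)\sigma_I^2(x+j\iota)$ have integrable covariance functions, and their averages over $D$ have errors $O_P(M^{-d/2})$. The delta method completes the proof.
\end{proof}

\begin{Rem}
An increasing domain is unnecessary because the kriging interpolant is accurate over $D$. This region has width of order $Q^{1/2}$ even when the data come from a fixed window.
\end{Rem}

\section{Conclusion and further work}\label{sec:end}

We have identified the kernels for which the conditional variance of a VMMA can be estimated with vanishing minimax risk. For Gaussian kernels, moving the window from the real to the imaginary direction gives an asymptotically minimax estimator, together with confidence intervals and parameter estimates.

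Like \citet{NV}, we assume that $Y$ is observed exactly. This matters here, since Gaussian kriging matrices are severely ill-conditioned and we make no claim of stability under measurement or rounding error. Our estimators also use the form of the kernel, which the moving window does not. Finally, the lower bound in Theorem \ref{thm:main} concerns square grids, and we have not shown that the parameter rates in Section \ref{sec:par} are optimal. Noisy data and irregular designs are natural next steps.

\section*{Appendix}

Below, $C$ and $c$ are positive constants which do not depend on the grid. Both lower bounds use the following form of the van Trees inequality \citep{GL}.

\begin{Lem}\label{lem:vt}
Let $\theta_1,\dots,\theta_J$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Suppose that $\sigma^2=v+\sum_j\theta_ju_j\ge v_->0$, where $v$ and the $u_j$ are bounded deterministic functions. Then, for every estimator $T$ and every non-zero $u=\sum_jb_ju_j$:
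\[
\E[(T-\sigma_I^2(0))^2]\ge\frac{(\int g_0^2u)^2}{\pi^2\sum_jb_j^2+\|PuP\|_{\HS}^2/(2v_-^2)}.
\]
\end{Lem}

\begin{proof}
In a real orthonormal basis of $H$, the data are conditionally centred normal with covariance $\Sigma=P\sigma^2P\ge v_-I$. The Fisher information in the direction $(b_j)$ is $\frac12\|\Sigma^{-1/2}PuP\,\Sigma^{-1/2}\|_{\HS}^2\le\|PuP\|_{\HS}^2/(2v_-^2)$. That of the prior is $\pi^2\sum b_j^2$. Let $U$ be the derivative in this direction of the log joint density of the data and $\theta$. Then $\E[U^2]$ is at most the denominator, and integration by parts gives $\E[(T-\sigma_I^2(0))U]=\int g_0^2u$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mod}]
Let $(\phi_i)$ be a real orthonormal basis of $H$. For a real symmetric matrix $A$, put $T_A=\sum A_{ij}X(\phi_i)X(\phi_j)$, $A(\xi,\xi')=\sum A_{ij}\phi_i(\xi)\phi_j(\xi')$ and $a_A(\xi)=A(\xi,\xi)$. Given $\sigma$, the mean of $T_A$ is $\int a_A\sigma^2$ and its variance is $2\iint A(\xi,\xi')^2\sigma^2(\xi)\sigma^2(\xi')\dd\xi\dd\xi'$. Its MSE over $\V$ is therefore at most $\|a_A-g_0^2\|_1^2+2\|A\|_{\HS}^2$.

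The minimum of this expression is the squared distance from $(g_0^2,0)$ to the finite-dimensional space of pairs $(a_A,A)$, in the norm $(\|\cdot\|_1^2+2\|\cdot\|_{\HS}^2)^{1/2}$. Since $\int a_Au=\operatorname{tr}(A\,PuP)$, the annihilator of this space consists of the pairs $(u,-PuP)$ with $u\in L^\infty$. The dual norm is $(\|\cdot\|_\infty^2+\frac12\|\cdot\|_{\HS}^2)^{1/2}$, so the distance equals $w$ by the Hahn--Banach theorem.

For the lower bound, take $u$ as in the definition of $w$ and $\sigma^2=(2+\theta_1u)/3\in[1/3,1]$. Lemma \ref{lem:vt} gives $\mathcal R\ge(\int g_0^2u)^2/(9\pi^2+9)$, and $9\pi^2+9<100$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $P_S$ be the projection onto the space $H_S$ of functions whose Fourier transforms vanish outside $S$. The set $S$ is symmetric, and $H_S$ is the closed span of all the $g_x$ by Wiener's $L^2$ theorem. In particular, $H\subset H_S$.

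Suppose that Condition \ref{con} fails. Then there is a bounded symmetric set $E$ of positive measure on which $\gamma\ne0$ and $N$ is bounded. The function $u(\xi)=\int_E\overline{\gamma(k)}e^{ik\cdot\xi}\dd k$ is real and bounded, and $\int g_0^2u=\int_E|\gamma|^2>0$. In the Fourier domain, $P_SuP_S$ has kernel $(\mathbf 1_E\bar\gamma)(\omega-\omega')$ on $S\times S$. Thus $\|PuP\|_{\HS}^2\le\|P_SuP_S\|_{\HS}^2=\int_E|\gamma|^2N<\infty$ for every grid. By Lemma \ref{lem:mod}, $\mathcal R$ is bounded away from zero.

For the converse, we first check that $P\to P_S$ strongly. If $Q\Delta\to\infty$, the distance from each $g_x$ to $H$ tends to zero by continuity of translations. Under the other hypothesis, $x\mapsto g_x$ is real analytic with values in $L^2$, so its derivatives at $x=0$ span a dense subspace of $H_S$. Each derivative is a limit of finite differences which eventually lie in $H$.

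Now assume Condition \ref{con} and suppose that $w\not\to0$. Along a subsequence, there are real $u_n$ with $\|u_n\|_\infty\le1$, $\|Pu_nP\|_{\HS}^2\le2$ and $\int g_0^2u_n\ge c$. We may assume that $u_n\to u$ weakly$^*$ in $L^\infty$, so that $\int g_0^2u\ge c$. For $\phi,\phi'\in L^2$, the product $P\phi\,\overline{P\phi'}$ converges in $L^1$. Hence $Pu_nP\to P_SuP_S$ in the weak operator topology, and $P_SuP_S$ is Hilbert--Schmidt. Let $\mathcal K\in L^2(S\times S)$ be its kernel in the Fourier domain.

Multiplication by $u$ commutes with multiplication by $e^{ih\cdot\xi}$. Testing against functions whose Fourier transforms vanish outside $S\cap(S-h)$, we find that for every $h$:
\[
\mathcal K(\omega+h,\omega'+h)=\mathcal K(\omega,\omega')\qquad\text{for almost all }\omega,\omega'\in S\cap(S-h).
\]
By Fubini's theorem, for almost every $k$, the function $\omega\mapsto\mathcal K(\omega,\omega-k)$ is almost everywhere equal to a constant $\psi(k)$ on $S\cap(S+k)$. Since $\int|\psi|^2N=\|\mathcal K\|^2<\infty$, we have $\psi=0$ almost everywhere on $\{N=\infty\}$. Condition \ref{con} now gives the contradiction:
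\[
\int g_0^2u=\iint\mathcal K(\omega,\omega')\,\F g_0(\omega')\,\overline{\F g_0(\omega)}\dd\omega\dd\omega'=\int\psi(k)\gamma(k)\dd k=0.
\]
Therefore $w\to0$, and Lemma \ref{lem:mod} shows that $\mathcal R\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reach}]
Rescale $g$ so that $\|g\|=1$. In (i) and (ii), we may take $y>0$ by symmetry and continuity. Put $\tau=\lambda\Delta^2$, $q=2Q+1$, $\vartheta=\lambda\Delta y$ and $\vartheta_*=\lambda\Delta R\in(0,\pi/2)$.

\emph{Step 1: a product formula.} List the integers as $k_0,k_1,\ldots=0,1,-1,2,-2,\dots$, and let $\phi_0,\phi_1,\dots$ be the Gram--Schmidt orthonormalisation of the $g_{\Delta k_j}$. The first $q$ of these span $H$. Let $H_\infty$ be the closed span of all of them.

We have $\langle g_z,g_{\Delta k}\rangle=e^{-\lambda(z-\Delta k)^2/2}$, and $\{k_0,\dots,k_j\}$ is a set of consecutive integers, with least element $l$ say. So $\langle g_z,\phi_j\rangle$ is $e^{-\lambda z^2/2+\lambda\Delta lz}$ times a polynomial of degree at most $j$ in $e^{\lambda\Delta z}$. It vanishes at $z=\Delta k_p$ for $p<j$, so the polynomial is a multiple of $\prod_{p<j}(e^{\lambda\Delta z}-e^{\tau k_p})$. Setting $z=iy$ gives:
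\begin{equation}
\pi_j(y):=|\langle e_{iy},\phi_j\rangle|^2=C_je^{-\lambda y^2}\prod_{p<j}(\cosh\tau k_p-\cos\vartheta), \label{eq:prod}
\end{equation}
where $C_j$ does not depend on $y$. Define:
\[
\ell(\vartheta)=-\vartheta^2/\tau+\sum_{|k|\le Q}\log(\cosh\tau k-\cos\vartheta).
\]
Each factor of the product in (\ref{eq:prod}) increases with $\vartheta\in(0,\pi]$. Hence $\pi_j(y)\le e^{\ell(\vartheta)-\ell(\vartheta_*)}\pi_j(R)$ when $j\ge q$ and $\vartheta\le\vartheta_*$, and also when $j<q$ and $\vartheta_*\le\vartheta\le\pi$. By Bessel's inequality, $\sum_j\pi_j(R)\le1$. Therefore:
\begin{equation}
\sum_{j\ge q}\pi_j(y)\le e^{\ell(\vartheta)-\ell(\vartheta_*)}\ \text{ if }\vartheta\le\vartheta_*,\qquad\sum_{j<q}\pi_j(y)\le e^{\ell(\vartheta)-\ell(\vartheta_*)}\ \text{ if }\vartheta_*\le\vartheta\le\pi. \label{eq:tails}
\end{equation}

\emph{Step 2: the exponent.} For $0<\vartheta<\pi$, let $h(t)=\sin\vartheta/(\cosh t-\cos\vartheta)$. Then $\ell'(\vartheta)=-2\vartheta/\tau+\sum_{|k|\le Q}h(\tau k)$, and:
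\[
J(\vartheta):=\int_{-\tau Q}^{\tau Q}h(t)\dd t=4\arctan\big(\tanh(\tau Q/2)\cot(\vartheta/2)\big).
\]
The function $J$ is decreasing. Moreover, $J(\vartheta_*)=2\vartheta_*$, because $\tan^2(\vartheta_*/2)=\tanh(\tau Q/2)$. We claim that:
\[
J(\vartheta)/\tau\le\sum_{|k|\le Q}h(\tau k)\le J(\vartheta)/\tau+2/\vartheta.
\]
The upper bound holds since $h$ is even, decreases on $[0,\infty)$ and has $h(0)=\cot(\vartheta/2)\le2/\vartheta$. For the lower bound, note that $\int e^{-ist}h(t)\dd t=2\pi\sinh((\pi-\vartheta)s)/\sinh(\pi s)>0$. Poisson summation therefore gives $\sum_{k\in\mathbb Z}h(\tau k)\ge\tau^{-1}\int h$, while $\sum_{|k|>Q}h(\tau k)\le\tau^{-1}\int_{|t|>\tau Q}h$ by monotonicity.

It follows that $\ell'(\vartheta)\ge2(\vartheta_*-\vartheta)/\tau$ for $\vartheta\le\vartheta_*$, and that $\ell'(\vartheta)\le-2(\vartheta-\vartheta_*)/\tau+2/\vartheta$ for $\vartheta_*\le\vartheta<\pi$. After integration, the two bounds in (\ref{eq:tails}) are at most $e^{-\lambda(R-y)^2}$ and $(y/R)^2e^{-\lambda(y-R)^2}$ respectively.

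This proves (ii) for $y\le y_\pi:=\pi/(\lambda\Delta)$. For $y>y_\pi$, (\ref{eq:prod}) gives $\pi_j(y)\le e^{-\lambda(y^2-y_\pi^2)}\pi_j(y_\pi)$, and $y^2-y_\pi^2\ge(y-R)^2-(y_\pi-R)^2$. So (ii) holds throughout.

\emph{Step 3: aliasing.} We have $\varepsilon(iy)^2=\sum_{j\ge q}\pi_j(y)+\operatorname{dist}(e_{iy},H_\infty)^2$, so it remains to bound the last term for $y\le R$. Let $\Omega=\pi/\Delta$. By Fej\'er summation, $H_\infty$ contains every function whose Fourier transform is $\F g$ times a bounded $2\Omega$-periodic multiplier. Choose the multiplier so that this product equals $\F e_{iy}$ on $[-\Omega,\Omega)$.

Now $|\F g|^2$ and $|\F e_{iy}|^2$ are the normal densities with variance $\lambda$ and means $0$ and $2\lambda y$. If $\zeta$ has the second density, then:
\[
\operatorname{dist}(e_{iy},H_\infty)^2\le2\,\mathbb P(|\zeta|>\Omega)+2\,\E\Big[\mathbf 1_{\{|\zeta|\le\Omega\}}\sum_{l\ne0}e^{-2l\Omega(l\Omega+\zeta)/\lambda}\Big].
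\]
Since $\Omega^2/\lambda\ge\pi^2$, the sum is at most $Ce^{-2\Omega(\Omega-|\zeta|)/\lambda}$ when $|\zeta|\le\Omega$. Put $\delta=\Omega-2\lambda y$, so that $2\lambda(R-y)\le\delta\le\Omega$. Both terms are then at most:
\[
C\,\E\big[e^{-\delta(\Omega-|\zeta|)/\lambda}\big]\le2Ce^{-\delta^2/(2\lambda)}\le2Ce^{-2\lambda(R-y)^2}.
\]
This proves (i).

\emph{Step 4: leaving the imaginary axis.} The function:
\[
U(z)=\log\varepsilon(z)+\lambda|z|^2/2=\log\big\|e^{\lambda z^2/2}(I-P)g_z\big\|
\]
is subharmonic. Consider either half of the disc $|z|\le R/4$ cut along the imaginary axis. On the arc, $U\le\lambda R^2/32$ since $\varepsilon\le1$. On the diameter, $U\le C-\lambda R^2/4$ by (i). Seen from a point with $|z|\le R/8$, the arc has harmonic measure at most $\frac4\pi\arctan\frac12<\frac35$. By the maximum principle, $U(z)\le C-(\frac1{10}-\frac3{160})\lambda R^2\le C-\lambda R^2/13$, which proves (iii).
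\end{proof}

The next lemma transfers these bounds to the data in dimension $d$. We write $\varepsilon_\mu$ for the function in Lemma \ref{lem:reach} with $\mu$ in place of $\lambda$.

\begin{Lem}\label{lem:approx}
Let $\sigma\in\V$, $\mu\ge\lambda$ and $\mu\Delta^2\le1$. For $z=x+iy\in\mathbb C^d$:
\begin{equation}
\big\|\widetilde Y_\mu(z)-Y(z)\big\|_{\mathcal L_4}^2\le\sqrt3\,\mu^{d/2}e^{2\mu|y|^2}\sum_{j=1}^d\varepsilon_\mu(z_j)^2. \label{eq:approx}
\end{equation}
If also $\mu\le\lambda+3/M$ and $M$ is large, then $\|e^{-\lambda|y|^2}\widetilde Y_\mu(z)-Z(z)\|_{\mathcal L_4}\le Ce^{-M}$. This holds uniformly over $z\in i[-r_\mu,r_\mu]^d$, and over $x,y\in[-R_\mu/12,R_\mu/12]^d$.
\end{Lem}

\begin{proof}
Write $\widetilde Y_\mu(z)=\sum_k\alpha_kY(\Delta k)$. By Plancherel's theorem:
\[
\Big\|g_z-\sum_k\alpha_kg_{\Delta k}\Big\|^2=(2\pi)^{-d}\int\Big|e^{-i\omega\cdot z}-\sum_k\alpha_ke^{-i\Delta\omega\cdot k}\Big|^2e^{-|\omega|^2/(2\lambda)}\dd\omega.
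\]
For fixed $(\alpha_k)$, the right side increases when $\lambda$ is replaced by $\mu$. It then becomes the squared projection error for the kernel with parameter $\mu$. Both the kernel and the grid are products, so this error equals $(\mu/2\pi)^{d/2}e^{2\mu|y|^2}\big(1-\prod_j(1-\varepsilon_\mu(z_j)^2)\big)$. Now (\ref{eq:approx}) follows from (\ref{eq:four}).

For the second claim, we have $(\mu-\lambda)|y|^2\le CM$ on both sets. Parts (i) and (iii) of Lemma \ref{lem:reach} give $\varepsilon_\mu(z_j)\le Ce^{-cM^{3/2}}$ there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For a bounded set $B$ of positive measure, let $\bar V_B(x)=\Leb(B)^{-1}\int_B|Z(x+iy)|^2\dd y$. Its conditional mean is $\sigma_I^2(x)$. Put $\Phi_{x,x'}(y)=\int g_xg_{x'}\sigma^2e^{2i\lambda y\cdot\xi}\dd\xi$. Isserlis' formula and (\ref{eq:packet}) give:
\[
\Cov\big(|Z(x+iy)|^2,|Z(x'+iy')|^2\mid\sigma\big)=|\Phi_{x,x'}(y-y')|^2+|\Phi_{x,x'}(y+y')|^2.
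\]
We integrate over $y,y'\in B$, extend the $y'$ integral to $\R^d$ and use Plancherel's theorem:
\begin{equation}
\Cov\big(\bar V_B(x),\bar V_B(x')\mid\sigma\big)\le\frac{2(\pi/\lambda)^d}{\Leb(B)}\int g_x^2g_{x'}^2\sigma^4. \label{eq:cov}
\end{equation}

(i) Take $B=[-r_\lambda,r_\lambda]^d$ and $\rho_1=2\lambda r_\lambda/\pi\sim\rho$. By Lemma \ref{lem:approx} and (\ref{eq:four}), $\|\check\sigma_I^2-\bar V_B(0)\|_{\mathcal L_2}\le Ce^{-M}$ uniformly over $\V$. By (\ref{eq:cov}), the MSE of $\bar V_B(0)$ is at most $2\rho_1^{-d}\int g^4$.

(ii) It is enough to prove the limit theorem for $\bar V_B(0)$ conditionally on $\sigma$. Fix a realisation with $F=g_0^2\sigma^2\in L^1\cap L^2$, which is almost surely the case. Let $\Pi$ be the projection onto the frequencies in $[-2\lambda r_\lambda,2\lambda r_\lambda]^d$. Then $\bar V_B(0)-\sigma_I^2(0)$ is distributed as $\sum_ja_j(\mathcal N_j^2-1)$. Here, the $\mathcal N_j$ are independent standard normal variables and the $a_j\ge0$ are the eigenvalues of $\rho_1^{-d}F^{1/2}\Pi F^{1/2}$.

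The square of the convolution kernel of $\Pi$, divided by $\rho_1^d$, is a Fej\'er approximate identity. Hence $\rho_1^d\sum_ja_j^2\to\|F\|^2=\Gamma$. Also, for every $t>0$:
\[
\rho_1^d\max_ja_j=\|\Pi F\Pi\|_{\mathrm{op}}\le t+\|\Pi F\mathbf 1_{\{F>t\}}\|_{\HS}=t+\rho_1^{d/2}\|F\mathbf 1_{\{F>t\}}\|.
\]
Thus $\rho_1^{d/2}\max_ja_j\to0$, and Lyapunov's central limit theorem applies.

(iii) We first show that every real $u\in C_c^\infty(\R^d)$ satisfies:
\begin{equation}
\|PuP\|_{\HS}^2\le\rho^d\|u\|^2+O(\rho^{d-1}). \label{eq:trace}
\end{equation}
Applying Plancherel's theorem to $u\phi_j$ for an orthonormal basis $(\phi_j)$ of $H$ gives:
\[
\|PuP\|_{\HS}^2\le\|uP\|_{\HS}^2=(\lambda/\pi)^d\int\big\|P(ue^{2i\lambda y\cdot\xi})\big\|^2\dd y.
\]
The cube $[-R,R]^d$ contributes at most $\rho^d\|u\|^2$. Since $u/g_0\in C_c^\infty$, there is a Schwartz function $\kappa$ with $ue^{2i\lambda y\cdot\xi}=\int\kappa(t)e_{i(y+t)}\dd t$. So the integrand is at most $\|\kappa\|_1\int|\kappa(t)|\,\|Pe_{i(y+t)}\|^2\dd t$. We have $\|Pe_{iy}\|^2=\|g\|^2\prod_j(1-\varepsilon(iy_j)^2)$. By Lemma \ref{lem:reach}(ii), each factor has integral at most $C$ over $|y_j|>R$, and it is at most $1$ elsewhere. Consequently:
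\[
\int_{y\notin[-R,R]^d}\|Pe_{i(y+t)}\|^2\dd y\le C(1+|t|)R^{d-1}.
\]
Integrating against $|\kappa|$ proves (\ref{eq:trace}).

Next, choose a non-negative $\chi\in C_c^\infty$ with $\sum_{j\in\mathbb Z^d}\chi(\cdot-j)=1$. Let the $\theta_j$, $j\in\mathbb Z^d$, be independent with the density in Lemma \ref{lem:vt}, and let $U$ be independent of them and uniform on $[0,1]^d$. For $0<\epsilon<1/2$ and $\delta>0$, the field:
\[
\sigma^2(\xi)=1-\epsilon+\epsilon\sum_j\theta_j\chi(\xi/\delta-j-U)
\]
is stationary and takes values in $[1-2\epsilon,1]$. For a non-zero real $f\in C_c^\infty$, put $u=\sum_jf(\delta(j+U))\chi(\cdot/\delta-j-U)$. This is a finite sum, and $u\to f$ in $L^2$ uniformly in $U$ as $\delta\to0$.

Fix a small $\delta$. We condition on $U$ and on the $\theta_j$ whose indices do not occur in $u$. Then Lemma \ref{lem:vt}, (\ref{eq:trace}) and Fatou's lemma yield:
\[
\liminf\rho^d\inf_T\E[(T-\sigma_I^2(0))^2]\ge2(1-2\epsilon)^2\,\E\bigg[\frac{(\int g_0^2u)^2}{\|u\|^2}\bigg].
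\]
The right side is arbitrarily close to $2\int g^4$ if $f$ is close to $g_0^2$ in $L^2$ and $\epsilon$ and $\delta$ are small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
The bounds above hold with constants depending on $\E[\sigma^4(0)]$. We begin with the pilot. By (\ref{eq:Rmu}), $R_{\log M}\ge cM/\log M$. So (\ref{eq:approx}) and Lemma \ref{lem:reach}(i) give, at $z=iM^{3/4}\iota$:
\[
\big\|\widetilde Y_{\log M}(z)-Y(z)\big\|_{\mathcal L_4}^2\le C(\log M)^{d/2}\exp\big(2M^{3/2}\log M-cM^2/\log M\big)\to0.
\]
Given $\sigma$, the real or the imaginary part of $Z(z)$ is normal with variance at least $\sigma_I^2(0)/2>0$. Together with (\ref{eq:four}), this shows that $\log|Z(z)|=O_P(1)$. Since $|Y(z)|=e^{\lambda M^{3/2}}|Z(z)|$, we obtain $\lambda_0=\lambda+O_P(M^{-3/2})$.

With probability tending to one, $\mu$ is therefore one of the at most four points of $M^{-1}\mathbb Z\cap[\lambda,\lambda+3/M]$. It suffices to prove each $O_P$ and $o_P$ statement below for a deterministic sequence $\mu\in[\lambda,\lambda+3/M]$. For such a sequence, (\ref{eq:Rmu}) gives $R_\mu=R+O(1)$ and $\hat\rho\sim\rho$. By Lemma \ref{lem:approx}, $V_B(x,\lambda)$ is within $Ce^{-M}$ of $\bar V_B(x)$ in $\mathcal L_2$ for all the bands and locations that we use.

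(i) Let $\Psi(\nu)=\log\int_DV_{B_1}(x,\nu)\dd x-\log\int_DV_{B_2}(x,\nu)\dd x$. Its derivative is twice the difference between a weighted mean of $|y|^2$ over $B_2$ and one over $B_1$. Hence $\Psi'\ge2m^2/3$, so $\hat\lambda$ exists, is unique and satisfies $|\hat\lambda-\lambda|\le CM^{-2}|\Psi(\lambda)|$.

Let $\mathcal A$ be the average of $\sigma_I^2$ over $D$. Integrating (\ref{eq:cov}) over $x,x'\in D$ shows that the average of $\bar V_{B_j}$ over $D$ differs from $\mathcal A$ by a variable with second moment at most $C/(\Leb(B_j)\Leb(D))\le CM^{-2d}$. If $\mathcal A<t$, then $\sigma_I^2<2t$ on at least half of $D$. Stationarity and Markov's inequality therefore give $\mathbb P(\mathcal A<t)\le2\,\mathbb P(\sigma_I^2(0)<2t)$, so that $1/\mathcal A=O_P(1)$. Thus $\Psi(\lambda)=O_P(M^{-d})$, which proves (i). As a consequence:
\begin{equation}
e^{(\lambda-\hat\lambda)|y|^2}=1+O_P(M^{-d})\qquad\text{uniformly over }|y|\le CM. \label{eq:weights}
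\end{equation}

(ii) By (\ref{eq:weights}), $\tilde\sigma_I^2=\bar V_{B_0}(0)+O_P(M^{-d})$. Let $B=[-r_\lambda,r_\lambda]^d\supset B_0$ and $p=\Leb(B\setminus B_0)/\Leb(B)$, so that $p\to0$. If $p>0$, then $\bar V_B-\bar V_{B_0}=p(\bar V_{B\setminus B_0}-\bar V_{B_0})$. By (\ref{eq:cov}), this has $\mathcal L_2$ norm $O(p^{1/2}M^{-d/2})$. Hence $\tilde\sigma_I^2-\check\sigma_I^2=o_P(\rho^{-d/2})$.

Since $\Gamma>0$ almost surely, the second claim follows from Theorem \ref{thm:main}(ii) once we show that $\widehat\Gamma\to\Gamma$ in probability. Let $\Phi=\Phi_{0,0}$, so that $(\lambda/\pi)^d\|\Phi\|^2=\Gamma$. Let $\bar\Phi(k)$ be the average of $Z(i(y+k))\overline{Z(iy)}$ over $y\in B_1$. Its conditional mean is $\Phi(k)$. By Isserlis' formula, the terms at $y$ and $y'$ have conditional covariance $|\Phi(y-y')|^2+|\Phi(y+y'+k)|^2$. So $\E|\bar\Phi(k)-\Phi(k)|^2\le CM^{-d}$.

In the space $L^2(\{|k|\le M^{1/2}\})$, the norm of $\bar\Phi-\Phi$ is therefore $O_P(M^{-d/4})$. By Lemma \ref{lem:approx} and (\ref{eq:weights}), replacing $Z(i\,\cdot)$ by $\widehat Z$ changes $\bar\Phi$ by $O_P(M^{-3d/4})$ in the same norm. This gives $\widehat\Gamma\to\Gamma$.

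(iii) By (\ref{eq:weights}), $s(x)=(1+O_P(M^{-d}))V_{B_1}(x,\lambda)$ uniformly in $x$. By (\ref{eq:cov}), $\|V_{B_1}(x,\lambda)-\sigma_I^2(x)\|_{\mathcal L_2}\le CM^{-d/2}$ uniformly over $[-m,m]^d$, and this cube contains $D$ and $D+\iota$ for large $M$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
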